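\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\sc Proof:}]}{\hfill$\Box$\endtrivlist}

\begin{document}

\title{Langevin Dynamics with the Adam Drift Can Mix Exponentially Slowly on Strongly Log-Concave Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding an Adam-type term to the drift of stochastic gradient Langevin dynamics (SGLD) has been proposed as a way to speed up sampling in narrow energy ravines. The term is known to bias the stationary distribution. However, for small learning rates it points downhill everywhere, so it appears harmless to mixing when the energy is strongly convex. We show that it can make mixing exponentially slow, and we determine the worst case exactly. For the diffusion limit of Adam SGLD in dimension $d\ge2$, the largest total variation distance between two runs, over all smooth $\mu$-strongly convex energies, equals the survival probability of an explicit Ornstein--Uhlenbeck process. The resulting mixing time has exponent $a^2(d-1)/(2\mu\tau)$, where $a$ is the bias factor and $\tau$ is the temperature. The discrete algorithm attains this exponent up to any prescribed relative error, with a smoothness constant and a learning rate that depend on neither $d$ nor $\mu$. Its mixing time can therefore be exponential in the product of the dimension and the condition number. We also show that a marginal of the stationary distribution can have any number of modes while the same marginal of the target is nearly Gaussian.
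\end{abstract}

\section{Introduction}

Gradient-based Markov chains are a standard tool for Bayesian computation with large models. The basic example is stochastic gradient Langevin dynamics (SGLD) \citep{WT2011}, whose behavior is well understood when the energy function is smooth and strongly convex. In that case the chain forgets its initial value at a geometric rate that does not depend on the dimension; see \cite{DK2019} and, for sharp mixing bounds, \cite{AT2022}. Strongly log-concave targets are therefore the usual first test for a new sampler.

SGLD is slow when the energy has long narrow ravines, and this has prompted many attempts to borrow from adaptive optimization. Preconditioned SGLD \citep{Li2016} rescales both the drift and the noise by a running average of squared gradients. \cite{KSL2020} made a different proposal. They keep the gradient and the noise of SGLD unchanged, and add to the drift a multiple of the search direction of an optimizer. With the direction of Adam \citep{KB2015}, this gives the Adam SGLD (ASGLD) algorithm, which in their experiments travels quickly along narrow ravines.

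Later work has concentrated on the stationary distribution. \cite{KSL2020} state that ASGLD is consistent for the posterior, but \cite{RN2024} showed that this is not so. They identified the diffusion obtained as the learning rate tends to zero, and computed its stationary density in one dimension, where it is sharper than the posterior. \cite{Bieringer2023} and \cite{LLW2025} designed other Adam-inspired samplers with the correct target. \cite{Nystrom2026} proved exponential ergodicity for a different continuous-time model of Adam, in which the noise enters through the momentum. To our knowledge, the effect of the added drift on the mixing time, which was the reason for introducing it, has not been determined.

This paper asks how slowly ASGLD can mix on a strongly log-concave target. There are good reasons to expect no slowdown. In the small learning rate limit the added drift is a descent direction at every point. For Gaussian targets, product targets and all one-dimensional targets, it preserves the contraction rate of the Langevin diffusion.

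We show that in dimension $d\ge2$ the Adam drift is, in the worst case, exactly as harmful as an adversarial drift of the same coordinatewise size in dimension $d-1$. First, we compute the worst-case total variation distance for the limiting diffusion, at all times and for all parameter values. Second, we prove the corresponding exponential lower bound for the algorithm itself, including its moving averages and its gradient noise. Third, we show that the stationary distribution can be multi-modal and can lie far outside the bulk of the posterior. The hard targets are long narrow ravines, along which the sampler is carried uphill.

Our construction is related to several known phenomena. \cite{RKK2018} showed that Adam can move in the wrong direction when rare large stochastic gradients are balanced by frequent small ones. \cite{Karimireddy2019} showed that sign descent can stall in an oblique nonsmooth valley, and \cite{OS2012} showed that convexity does not make gradient flows in non-Euclidean norms contractive. In our examples the energy is smooth and the gradients may be exact. The imbalance of signs is produced by the injected Gaussian noise, in the manner of a Brownian ratchet \citep{Reimann2002}.

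\section{A Brief Review of Adam SGLD and Its Diffusion Limit}\label{review}

Let $U:\R^d\to\R$ be the energy function, let $\tau>0$ be the temperature, and let $\pi_*\propto e^{-U/\tau}$ be the target. Write $\mU(\mu,M)$ for the class of $\mu$-strongly convex functions with $M$-Lipschitz gradient, and put $\mU(\mu)=\bigcup_M\mU(\mu,M)$. The Euclidean norm is denoted by $|\cdot|$, and $\|\nu-\nu'\|_{\rm TV}=\sup_S|\nu(S)-\nu'(S)|$.

Let $g_n=\nabla U(\theta_n)$, and let $\tilde g_n=g_n+\xi_n$ be its stochastic estimate. ASGLD \citep[Algorithm 2]{KSL2020} starts from $m_0=V_0=0$ and iterates
\begin{equation}\label{asgld}
\begin{split}
\theta_{n+1}&=\theta_n-\epsilon(\tilde g_n+aA_n)+\sqrt{2\epsilon\tau}\,\eta_n,\qquad A_n=\frac{m_n}{\sqrt{V_n+\lambda}},\\
m_{n+1}&=\beta_1m_n+(1-\beta_1)\tilde g_n,\qquad V_{n+1}=\beta_2V_n+(1-\beta_2)\tilde g_n^2 .
\end{split}
\end{equation}
Here $\eta_n\sim N(0,I_d)$, $\epsilon$ is the learning rate, $a>0$ is the bias factor, and $\lambda>0$. Squares, roots and quotients are taken coordinatewise. The case $a=0$ is SGLD.

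With exact gradients and fixed $\beta_1,\beta_2$, the limit of (\ref{asgld}) as $\epsilon\to0$ is
\begin{equation}\label{sde}
d\theta_t=D(\theta_t)\,dt+\sqrt{2\tau}\,dB_t,\qquad D=-\nabla U-a\,\psi(\nabla U),
\end{equation}
where $\psi(p)=p/\sqrt{p^2+\lambda}$ acts on each coordinate. This limit is due to \cite{RN2024}, who place $\lambda$ outside the square root; Lemma \ref{lem:adam} gives a proof for the present version. We write $P_t$ for the transition kernel of (\ref{sde}) and $\pi_a$ for its stationary distribution, so that $\pi_0=\pi_*$.

Since $p\,\psi(p)\ge0$, we have $D\cdot\nabla U\le-|\nabla U|^2$. Without noise, every trajectory therefore converges exponentially fast to the minimizer. With noise, one can treat the Adam term as an arbitrary perturbation of norm at most $a\sqrt d$ and apply reflection coupling \citep{LR1986,CL1989,Eberle2016}. This bounds the mixing time by a quantity with exponent $a^2d/(2\mu\tau)$. Such a bound ignores the direction of the perturbation, and one might expect it to be far from the truth.

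\section{Adam SGLD on Strongly Log-Concave Targets}\label{main}

The results are governed by the two quantities
\begin{equation}\label{RL}
R=a\sqrt{d-1},\qquad \Lambda=\frac{R^2}{2\mu\tau}=\frac{a^2(d-1)}{2\mu\tau}.
\end{equation}
As we shall see, $R$ is the speed at which the Adam term can push the sampler up a ravine, and $\Lambda$ is the height of the resulting barrier in units of the temperature. All proofs are given in the Appendix.

\subsection{The Limiting Diffusion}

Let $T_r$ be the first time at which the one-dimensional Ornstein--Uhlenbeck process
\begin{equation}\label{ou}
dZ_t=(R-\mu Z_t)\,dt+\sqrt{2\tau}\,d\tilde B_t,\qquad Z_0=r>0,
\end{equation}
reaches zero.

\begin{theorem}[Exact worst-case mixing]\label{thm:1}
Let $d\ge2$ and $a,\lambda,\mu,\tau>0$. For all $r,t>0$,
\begin{equation}\label{exact}
\sup_{U\in\mU(\mu)}\ \sup_{|\theta-\theta'|\le2r}\|P_t(\theta,\cdot)-P_t(\theta',\cdot)\|_{\rm TV}=P(T_r>t).
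\end{equation}
Moreover,
\begin{equation}\label{mean}
\mu\,ET_r=\int_{-\sqrt{2\Lambda}}^{r\sqrt{\mu/\tau}-\sqrt{2\Lambda}}e^{y^2/2}\int_y^\infty e^{-s^2/2}\,ds\,dy\ \le\ 4e^\Lambda+3\log\big(1+r\sqrt{\mu/\tau}\big).
\end{equation}
\end{theorem}

For $r=R/\mu$, formula (\ref{mean}) gives $\mu ET_r=e^{(1+o(1))\Lambda}$ as $\Lambda\to\infty$. Thus the perturbation bound of Section \ref{review} is almost exact: knowing that the perturbation is the Adam direction of a convex function improves $d$ only to $d-1$. The inequality ``$\le$'' in (\ref{exact}) also holds for $d=1$, where $\Lambda=0$. This is why the slowdown cannot be seen in one dimension.

\subsection{The Discrete Algorithm}

The supremum in (\ref{exact}) allows arbitrarily large smoothness constants, and a diffusion approximation gives no useful information over exponentially long times. The next theorem overcomes both limitations. Its conditions (A.1)--(A.2) require that $\beta_1^2<\beta_2$ and that the gradient noise be conditionally $\sigma$-sub-Gaussian. Exact gradients are allowed.

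\begin{theorem}[Exponential trapping of ASGLD]\label{thm:2}
Suppose that conditions (A.1)--(A.2) of the Appendix hold, and let $\delta\in(0,1/2)$. There are constants $M,\epsilon_0,C>0$, depending only on $(a,\lambda,\tau,\beta_1,\beta_2,\sigma,\delta)$, with the following property. For every $d\ge2$ and $\mu\in(0,1]$, there are an even function $U\in\mU(\mu,M)$ and a unit vector $e$ such that ASGLD started at $\theta_0=(R/\mu)e$ satisfies
\begin{equation}\label{trap}
P\Big(\min_{n\le N}e\cdot\theta_n\le\delta R/\mu\Big)\le C(1+\mu\epsilon N)\,e^{-(1-2\delta)\Lambda}
\end{equation}
for all $\epsilon\le\epsilon_0$ and all $N$.
\end{theorem}

By symmetry, a run started at $-\theta_0$ is trapped in the opposite half-space. Since $M$ is fixed, $\Lambda$ is a constant multiple of $\kappa(d-1)$, where $\kappa=M/\mu$. Hence, at a constant learning rate, the mixing time can be exponential in $d$ for a bounded condition number, and exponential in $\kappa$ already for $d=2$. On the same target, two SGLD runs driven by the same noise approach each other by a factor $1-\epsilon\mu$ at every iteration.

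The trap also lies outside the bulk of the target. Gaussian concentration for strongly log-concave measures \citep[Chapter 5]{BGL2014} gives $\pi_*(e\cdot\theta>\delta R/\mu)\le e^{-\delta^2\Lambda}$.

The exponent $\Lambda$ in (\ref{trap}) cannot be replaced by a larger multiple of $\Lambda$. Indeed, take exact gradients, any even $U\in\mU(\mu)$ and any unit vector $e$. Let $S=\{e\cdot\theta\ge\delta R/\mu\}$ and $t=14e^\Lambda/\mu$. By (\ref{mean}), $ET_{R/\mu}\le t/2$. Theorem \ref{thm:1} and symmetry then give $P_t(\theta_0,S)-P_t(\theta_0,-S)\le1/2$, and so $P_t(\theta_0,S)\le3/4$. By Lemma \ref{lem:adam}, for all small $\epsilon$ the algorithm leaves $S$ within $14e^\Lambda/(\mu\epsilon)$ iterations with probability at least $1/5$.

\subsection{The Stationary Distribution}

For a convex energy in one dimension, $\pi_a$ is unimodal and has the same mode as $\pi_*$. In higher dimensions its marginals can have quite different shapes.

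\begin{theorem}[Stationary marginals]\label{thm:3}
Let $d\ge2$ and $a,\lambda,\mu,\tau>0$, and let $W:\R\to\R$ be any $R$-Lipschitz function. There are energies $U_n\in\mU(\mu)$, all minimized at the origin, and unit vectors $e_n$ such that, as $n\to\infty$,
\begin{itemize}
\item[(i)] the law of $e_n\cdot\theta$ under $\pi_*$ converges weakly to $N(0,\tau/\mu)$;
\item[(ii)] the law of $e_n\cdot\theta$ under $\pi_a$ converges weakly to the law with density proportional to $\exp\{-(\mu x^2/2+W(x))/\tau\}$.
\end{itemize}
\end{theorem}

In units of the posterior standard deviation, the limits in (ii) are the densities proportional to $\exp\{-y^2/2-\tilde W(y)\}$, where $\tilde W$ is $\sqrt{2\Lambda}$-Lipschitz. As $\Lambda$ grows, these approximate every probability distribution on the line.

\subsection{Other Adaptive SGLD Algorithms}

The proof of Theorem \ref{thm:2} uses only three properties of $A_n$. It is determined by the past, its coordinates are bounded, and
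\[
|g_{n,i}|\,|A_{n,i}-\sgn g_{n,i}|\le C(1+Q_{n,i}),
\]
where $Q_{n,i}$, defined in (\ref{Q}), measures the recent variation of the $i$th gradient coordinate. Since $|m_{n,i}-g_{n,i}|\le Q_{n,i}$, these properties also hold when $A_n$ is the sign of the momentum, or the momentum clipped coordinatewise to $[-1,1]$. Theorem \ref{thm:2} therefore applies to both. By contrast, the momentum SGLD algorithm of \cite{KSL2020} takes $A_n=m_n$. Its diffusion limit is the Langevin diffusion for $(1+a)U$, which contracts at rate $(1+a)\mu$.

\section{Illustrative Examples}

\subsection{Gaussian and product distributions}

Let $y_t$ be the difference of two solutions of (\ref{sde}) driven by the same Brownian motion, and let $g_t,g_t'$ be their gradients. If $U(\theta)=\theta^TS\theta/2$ with $S\succeq\mu I_d$, then $Sy_t=g_t-g_t'$. As $\psi$ is increasing,
\[
\frac{d}{dt}\,y_t^TSy_t=-2|Sy_t|^2-2a(g_t-g_t')\cdot\{\psi(g_t)-\psi(g_t')\}\le-2\mu\,y_t^TSy_t .
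\]
If $U\in\mU(\mu)$ is a sum of functions of single coordinates, the same monotonicity gives $|y_t|\le e^{-\mu t}|y_0|$. Tests on such targets cannot reveal the slowdown, however strongly correlated the Gaussian may be.

\subsection{A ravine with steep walls}

We give an informal picture of the construction for $d=2$. For a small angle $\alpha$, let $u=(\cos\alpha,\sin\alpha)$ point across the ravine and $e=(-\sin\alpha,\cos\alpha)$ along it. Write $w=u\cdot\theta$ and $x=e\cdot\theta$. The ravine has a narrow floor $|w|\le h$ between two very steep walls. The floor is tilted sideways, so that the gradient there is roughly $-Gu\sgn x$ with $G$ large. If $h$ is small enough, this tilt changes the energy very little and is compatible with convexity.

Suppose that $x>0$. On the floor, both coordinates of the gradient are negative, so the Adam term contributes about $a(1,1)$ to the drift. This vector points downhill because of its component along $u$. Motion along $u$ is soon stopped by the wall, but the component $a(\cos\alpha-\sin\alpha)$ along $e$ remains, and it points away from the minimizer. Inside the wall the signs are reversed. However, the sampler spends almost no time there, since the ordinary gradient expels it and the noise spreads it over the floor. The net drift along the ravine is therefore close to $-\mu x+a\sgn x$. In dimension $d$, one steep direction can control the signs of all coordinates, and $a$ becomes $a\sqrt{d-1}$.

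\subsection{A bimodal distribution from a unimodal target}

Take $a=\mu=\tau=1$ and $d=101$, so that $R=10$ and $\Lambda=50$. Theorem \ref{thm:3} with $W(x)=-10|x|$ gives targets with a nearly standard normal marginal, for which the stationary marginal of (\ref{sde}) is close to $\frac12N(-10,1)+\frac12N(10,1)$. The sampler sits about ten posterior standard deviations from the posterior mean. By (\ref{mean}), the process (\ref{ou}) started at $10$ needs a mean time of about $10^{21}$ to reach zero.

\section{Conclusion}

This paper has determined the worst-case effect of the Adam drift on mixing for strongly log-concave targets. Combined with the ordinary gradient and with isotropic noise, the drift can create a barrier of height $a^2(d-1)/(2\mu\tau)$ in a landscape that has none, and it cannot create a higher one. For the limiting diffusion, a mixing time of order $1/\mu$ over the whole class $\mU(\mu)$ is thus available precisely when $a=O(\sqrt{\mu\tau/d})$.

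These are worst-case results. Our examples use walls that are steep relative to $a^2/\tau$, and a learning rate small enough for the moving averages to follow the gradient across the ravine. We have not optimized $M$ or $\epsilon_0$, and we make no claim about particular neural network posteriors. It would be interesting to find the smallest condition number at which mixing can be exponentially slow in $d$. Another open case is the one in which $1-\beta_2$ decreases together with the learning rate.

\appendix
\section*{Appendix}

\section{Proofs of Theorems \ref{thm:1}--\ref{thm:3}}

Let $(\mF_n)$ be a filtration such that $\xi_l$ and $\eta_l$ are $\mF_n$-measurable for $l<n$. Then $\theta_n$ and $A_n$ are $\mF_n$-measurable. The Gaussian vector $\eta_n$ is independent of $(\mF_n,\xi_n)$. For the discrete algorithm we assume the following.

\begin{itemize}
\item[(A.1)] (Smoothing factors) $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$.
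\item[(A.2)] (Gradient noise) There is $\sigma>0$ such that $E(e^{y\cdot\xi_n}\mid\mF_n)\le e^{\sigma^2|y|^2/2}$ for all $y\in\R^d$ and all $n$.
\end{itemize}

Dividing $\theta$, $a$ and $\sigma$ by $\sqrt\tau$, and $U$ and $\lambda$ by $\tau$, leaves $\epsilon$, $\mu$, $M$ and $\Lambda$ unchanged. We therefore take $\tau=1$ throughout. For the diffusion we may also take $\mu=1$, by using $\sqrt\mu\,\theta$ and $\mu t$ as the space and time variables.

\begin{lemma}[One-sided bound]\label{lem:mono}
Let $U\in\mU(\mu)$, $\theta\ne\theta'$ and $y=(\theta-\theta')/|\theta-\theta'|$. Then
\[
y\cdot\{D(\theta)-D(\theta')\}\le2R-\mu|\theta-\theta'|.
\]
\end{lemma}

\begin{proof}
Let $g$ and $g'$ be the two gradients. Since $y\cdot(g-g')\ge\mu|\theta-\theta'|>0$, some index $i$ has $y_i(g_i-g_i')>0$. For this index, $y_i\{\psi(g_i)-\psi(g_i')\}\ge0$. Hence
$y\cdot\{\psi(g)-\psi(g')\}\ge-2\sum_{j\ne i}|y_j|\ge-2\sqrt{d-1}$.
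\end{proof}

Taking $\theta'$ to be the minimizer, where $D=0$, It\^o's formula bounds $E|\theta_t-\theta'|^2$ uniformly in $t$ and $U$, in terms of its initial value and $(R,\mu,d)$. In particular, $\pi_a$ exists and has a uniformly bounded second moment about the minimizer. It is unique by the coupling in the proof of Theorem \ref{thm:1}.

Next we compare $A_n$ with $\psi(g_n)$. Set $g_l=\xi_l=\tilde g_l=0$ for $l<0$, let $\beta=\max(\beta_1,\beta_2)$, and define $Q_{n,i}\ge0$ by
\begin{equation}\label{Q}
Q_{n,i}^2=\sum_{j\ge1}\beta^{j-1}(\tilde g_{n-j,i}-g_{n,i})^2 .
\end{equation}

\begin{lemma}[The Adam ratio]\label{lem:adam}
Under (A.1), there is $C=C(\beta_1,\beta_2)$ such that $|A_{n,i}|\le C$ and
\begin{align}
&\sqrt{g_{n,i}^2+\lambda}\ |A_{n,i}-\psi(g_{n,i})|\le CQ_{n,i},\label{track}\\
&|Q_n|^2\le C\sum_{j\ge1}\beta^{j/2}\big(|\xi_{n-j}|^2+|g_{n-j+1}-g_{n-j}|^2\big).\label{Qbound}
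\end{align}
If $\xi_n\equiv0$ and $U\in\mU(\mu)$, $\theta_0$ and $t$ are fixed, then the law of $\theta_{\lfloor t/\epsilon\rfloor}$ converges weakly to $P_t(\theta_0,\cdot)$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
Drop the index $i$ and put $p=g_n$. We have
\[
m_n=\sum_{j\ge1}(1-\beta_1)\beta_1^{j-1}\tilde g_{n-j},\qquad V_n=\sum_{j\ge1}(1-\beta_2)\beta_2^{j-1}\tilde g_{n-j}^2 .
\]
As in \cite{KSL2020}, the Cauchy--Schwarz inequality and $\beta_1^2<\beta_2$ give $|m_n|\le C\sqrt{V_n}$. Both sets of weights sum to one. Thus Jensen's inequality gives $|m_n-p|\le Q_n$, and the triangle inequality in weighted $\ell^2$ gives $|\sqrt{V_n}-|p||\le Q_n$. Now (\ref{track}) follows from
\[
A_n\sqrt{p^2+\lambda}-p=A_n\big(\sqrt{p^2+\lambda}-\sqrt{V_n+\lambda}\big)+(m_n-p).
\]
For (\ref{Qbound}), write $\tilde g_{n-j}-g_n=\xi_{n-j}-\sum_{l=1}^j(g_{n-l+1}-g_{n-l})$, apply the Cauchy--Schwarz inequality to these $j+1$ terms, and use $\sum_{j\ge l}(j+1)\beta^{j-1}\le C\beta^{l/2}$.

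For the last claim, $A_n$ is bounded and $\nabla U$ is Lipschitz. So $E|\theta_n|^2=O(1)$ and $E|\theta_{n+1}-\theta_n|^2=O(\epsilon)$ for $n\le t/\epsilon$. By (\ref{track}) and (\ref{Qbound}), $E|A_n-\psi(g_n)|^2=O(\epsilon+\beta^{n/2})$, and hence $\epsilon\sum_{n\le t/\epsilon}E|A_n-\psi(g_n)|\to0$. Since $D$ is Lipschitz, Gronwall's inequality shows that the distance from $\theta_n$ to the Euler scheme for (\ref{sde}) tends to zero in $L^1$. The Euler scheme converges, and the claim follows.
\end{proof}

We now construct the ravines. Let $0<\mu\le1$. Fix a block size $2\le b\le d$, an angle $0<\alpha\le1/4$, and a profile $\chi\in C^2(\R)$ such that
\[
\chi(0)=0,\qquad|\chi|\le1,\qquad|\chi'|,|\chi''|\le L\quad\text{for some }L\ge1 .
\]
Split the first $kb$ coordinates into $k=\lfloor d/b\rfloor$ blocks. Let $u_j$ and $v_j$ be the orthonormal vectors that are supported on block $j$ and have there the entries
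\[
u_j=\Big(\cos\alpha,\tfrac{\sin\alpha}{\sqrt{b-1}},\dots,\tfrac{\sin\alpha}{\sqrt{b-1}}\Big),\qquad
v_j=\Big(-\sin\alpha,\tfrac{\cos\alpha}{\sqrt{b-1}},\dots,\tfrac{\cos\alpha}{\sqrt{b-1}}\Big).
\]
Put $e=k^{-1/2}\sum_jv_j$ and
\[
x=e\cdot\theta,\qquad w_j=u_j\cdot\theta,\qquad z=\mu x/\sqrt k,\qquad\mu'=(1+\alpha)\mu,
\]
\[
R'=a\,e\cdot\bone=a\sqrt k\,\big(\sqrt{b-1}\cos\alpha-\sin\alpha\big).
\]

The remaining objects depend on one large parameter $G\ge2$. Let $K=2G^2L^2/\alpha$ and $h=1/K$. Let $q$ be the odd function with $q(w)=w$ on $[0,h]$ and $q(w)=h+h\tanh(w/h-1)$ for $w>h$. It is $C^2$, with $|q|\le2h$, $|q'|\le1$ and $|q''|\le K$. Choose a smooth function $\rho:\R\to[0,3]$ and a number $y_*>0$ such that
\[
\rho'\le1/G,\qquad\rho(y)=1+e^{-y}\ \text{ for }y\ge0,\qquad\rho(y)=0\ \text{ for }y\le-y_* .
\]
Let $H=\max(G^4,GK,4y_*^2K^2)$. The energy is
\begin{equation}\label{U}
U(\theta)=\frac{\mu'}2|\theta|^2+\sum_{j=1}^k\Big\{\frac K2w_j^2+\frac H2(|w_j|-h)_+^2-G\chi(z)\,q(w_j)\Big\}.
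\end{equation}
Let $\mN(\theta)$ be the number of blocks that are inside a wall, that is, the number of $j$ with $|w_j|>h$. To control it, we use the test function
\[
\Phi(\theta)=\sum_{j=1}^k\phi(w_j),\qquad\phi(w)=\frac1{\sqrt H}\int_0^{|w|}\rho\big(\sqrt H(s-h)\big)\,ds .
\]
Since $\sqrt Hh\ge2y_*$, the function $\phi\ge0$ vanishes near zero. It is smooth, with bounded derivatives of every positive order. Note that $K$, $H$ and $\phi$ do not depend on $d$, $b$ or $\mu$.

\begin{lemma}[Properties of the ravine]\label{lem:ravine}
The following statements hold.
\begin{itemize}
\item[(a)] $U\in\mU(\mu,M)$ with $M=2+2K+2H$. Also $U(0)=0$ and $\nabla U(0)=0$, and $U$ is even if $\chi$ is odd.
\item[(b)] $|e\cdot\nabla U-\mu'x|\le\sqrt k/G$.
\item[(c)] If coordinate $i$ lies in block $j$ and $|w_j|\le h$, then
$|\partial_iU+G\chi(z)u_{j,i}|\le2\mu|\theta_i|+2$.
\item[(d)] $|\nabla\Phi|\le3\sqrt k/G^2$ and $\Delta\Phi-\nabla U\cdot\nabla\Phi\le4k/G-\mN$.
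\end{itemize}
\end{lemma}

\begin{proof}
With $\omega(w)=(|w|-h)_+\sgn w$, the gradient is
\begin{equation}\label{grad}
\nabla U=\mu'\theta+\sum_j\big\{Kw_j+H\omega(w_j)-G\chi(z)q'(w_j)\big\}u_j-\iota e,
\end{equation}
where $\iota=G\chi'(z)\mu k^{-1/2}\sum_jq(w_j)$ satisfies $|\iota|\le2GLh\sqrt k\le\sqrt k/G$. This gives (b), because $e\perp u_j$. It also gives (c), because $Kh=1$ and $|e_i|\le k^{-1/2}$.

The gradient is locally Lipschitz, so for (a) it suffices to bound the Hessian at points where all $|w_j|\ne h$. Fix a direction $y$ and write $y_0=e\cdot y$ and $y_j=u_j\cdot y$. The second derivative of $U$ in this direction is
\begin{align*}
\mu'|y|^2&+K\sum_jy_j^2+\sum_j\big\{H1_{\{|w_j|>h\}}-G\chi(z)q''(w_j)\big\}y_j^2\\
&-\frac{2G\mu\chi'(z)}{\sqrt k}\,y_0\sum_jq'(w_j)y_j-\frac{G\mu^2\chi''(z)}k\,y_0^2\sum_jq(w_j),
\end{align*}
where the sums run over $1\le j\le k$. The expression in braces lies in $[0,2H]$, since $q''=0$ on $[-h,h]$ and $GK\le H$. The absolute value of the mixed term is at most
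\[
2GL\mu|y_0|\Big(\sum_jy_j^2\Big)^{1/2}\le\frac{\alpha\mu}2y_0^2+K\sum_jy_j^2 .
\]
That of the last term is at most $2GLh\mu^2y_0^2\le\alpha\mu y_0^2/2$. So the second derivative lies between $\mu|y|^2$ and $M|y|^2$. The other claims in (a) are immediate.

For (d), we have $|\phi'|\le3/\sqrt H\le3/G^2$ and $w\phi'(w)\ge0$. By (\ref{grad}), block $j$ contributes to $\Delta\Phi-\nabla U\cdot\nabla\Phi$ at most
\[
\phi''(w_j)-H\omega(w_j)\phi'(w_j)+3/G .
\]
If $|w_j|\le h$, the first two terms sum to at most $1/G$. Otherwise, with $s=\sqrt H(|w_j|-h)>0$, they sum to $-e^{-s}-s(1+e^{-s})\le-1$.
\end{proof}

For the diffusion, one block is enough. In the next lemma $\mu=1$ and $b=d$, so that $k=1$ and $z=x$. Define the effective drift along the ravine and its error by
\[
D_\chi(x)=-\mu'x+R'\sgn\chi(x),\qquad\mE(\theta)=e\cdot D(\theta)-D_\chi(x).
\]
By Lemma \ref{lem:ravine}(b), $|\mE|\le1+2a\sqrt d$.

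\begin{lemma}[Averaging]\label{lem:avg}
Fix $a\ge0$, $\lambda$, $d$, $\alpha$, $r$, $t$, and a profile $\chi$ with finitely many zeros. For the energy (\ref{U}), let $\nu_G$ be either $\pi_a$ or $t^{-1}\int_0^tP_s(re,\cdot)\,ds$. The laws of $x$ under $\nu_G$ are tight and have densities bounded uniformly in $G$. Moreover, $\int\mE^2d\nu_G\to0$ as $G\to\infty$.
\end{lemma}

\begin{proof}
In this proof, constants do not depend on $G$. By the remark after Lemma \ref{lem:mono}, $\int|\theta|^2d\nu_G\le C$, which gives tightness. Let $\mathcal L=\Delta+D\cdot\nabla$. If $F\in C^2$ has bounded first and second derivatives, then
\begin{equation}\label{gen}
\Big|\int\mathcal LF\,d\nu_G\Big|\le C\sup|\nabla F|.
\end{equation}
Indeed, the integral is zero in the first case, and equals $t^{-1}E\{F(\theta_t)-F(re)\}$ in the second.

Taking $F=\Phi$ and using Lemma \ref{lem:ravine}(d) gives $\nu_G(|w_1|>h)\le C/G$. Next take $F=f(x)$, where $f''\ge0$ is continuous with compact support and $f'(-\infty)=0$. Since $\int|e\cdot D|\,d\nu_G\le C$, inequality (\ref{gen}) gives $\int f''(x)\,d\nu_G\le C\int_\R f''$. This is the bound on the densities.

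All entries of $u_1$ are positive. Hence, for fixed $J$, Lemma \ref{lem:ravine}(c) shows that $\psi(\partial_iU)\to-\sgn\chi(x)$ for every $i$ as $G\to\infty$, uniformly on
\[
\{|w_1|\le h,\ |\theta|\le J,\ |\chi(x)|\ge1/J\}.
\]
By Lemma \ref{lem:ravine}(b), $\mE\to0$ uniformly on this set. Its complement has measure at most $C/G+C/J^2+\nu_G(|\chi(x)|<1/J)$. By tightness and the density bound, the last term tends to zero as $J\to\infty$, uniformly in $G$. As $\mE$ is bounded, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:1}}

\begin{proof}
\emph{Upper bound.} We use the reflection coupling of \cite{LR1986}; see also \cite{Eberle2016}. For a Lipschitz drift, it gives two solutions $\theta_t,\theta_t'$ of (\ref{sde}) that agree after they first meet. Before that time, $r_t=|\theta_t-\theta_t'|/2$ satisfies
\[
dr_t=\frac{(\theta_t-\theta_t')\cdot\{D(\theta_t)-D(\theta_t')\}}{2|\theta_t-\theta_t'|}\,dt+\sqrt2\,d\tilde B_t
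\]
for a scalar Brownian motion $\tilde B$. Drive (\ref{ou}) by the same $\tilde B$. By Lemma \ref{lem:mono}, $\frac d{dt}(r_t-Z_t)\le-\mu(r_t-Z_t)$, so $r_t\le Z_t$ until the meeting time. The solutions therefore meet no later than $T_r$, which proves ``$\le$'' in (\ref{exact}).

\emph{Lower bound.} Take $\mu=1$, $b=d$ and $\chi=\tanh$ in (\ref{U}), and start the diffusion at $re$. Since $D$ is odd,
\begin{equation}\label{tvlow}
\|P_t(re,\cdot)-P_t(-re,\cdot)\|_{\rm TV}\ge P(x_t>0)-P(x_t<0).
\end{equation}
The projection satisfies $dx_s=\{D_\chi(x_s)+\mE(\theta_s)\}\,ds+\sqrt2\,e\cdot dB_s$. As $\mE$ is bounded, Girsanov's theorem gives a measure $\tilde P$ under which $(x_s)_{s\le t}$ solves
\[
dX_s=(R'\sgn X_s-\mu'X_s)\,ds+\sqrt2\,d\tilde B_s,\qquad X_0=r.
\]
This equation is a bounded perturbation of an Ornstein--Uhlenbeck equation, so its solution is unique in law and strongly Markov. The relative entropy of $P$ with respect to $\tilde P$ is $\frac14E\int_0^t\mE(\theta_s)^2ds$, which tends to zero as $G\to\infty$ by Lemma \ref{lem:avg}. By Pinsker's inequality, the right side of (\ref{tvlow}) tends to $P(X_t>0)-P(X_t<0)$.

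After $X$ reaches zero, its law is symmetric. So this limit is the probability that $X$ stays positive on $[0,t]$, which is the survival probability of (\ref{ou}) with parameters $(\mu',R')$. As $\alpha\to0$, we have $(\mu',R')\to(\mu,R)$, and the corresponding Ornstein--Uhlenbeck paths converge to $Z$ uniformly on $[0,t]$. Fatou's lemma proves ``$\ge$'' in (\ref{exact}).

\emph{The mean.} The process $\sqrt\mu\,(Z_t-R/\mu)$ has generator $f\mapsto\mu(f''-yf')$, and the identity in (\ref{mean}) is the standard formula for its mean hitting time of $-\sqrt{2\Lambda}$. For $c>0$, comparison with $e^{c^2/2}$ and with $e^{cy/2}$ gives
\[
\int_0^ce^{y^2/2}dy\le\min(c,2/c)\,e^{c^2/2}\le\sqrt2\,e^{c^2/2}.
\]
Thus the range $y<0$ contributes at most $2\sqrt\pi\,e^\Lambda\le4e^\Lambda$. For $y>0$, the integrand is at most $\min(\sqrt{\pi/2},1/y)\le3/(1+y)$, which gives the logarithmic term.
\end{proof}

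\subsection{Proof of Theorem \ref{thm:2}}

Here the averaging must hold for an exponentially long time, uniformly in $d$ and $\mu$. We therefore estimate discounted time averages rather than single iterations. For $\gamma\in(0,1)$ and a sequence $(f_l)$, put
\[
\av f_n=\gamma\sum_{l=0}^{n-1}(1-\gamma)^{n-1-l}f_l ,
\]
with $\av f_n=0$ for $n\le0$. The weights sum to at most one, and
\begin{equation}\label{tele}
\av{f_{l+1}-(1-\gamma)f_l}_n=\gamma\{f_n-(1-\gamma)^nf_0\}.
\end{equation}

\begin{lemma}[Maximal inequality]\label{lem:max}
Suppose that $X_l$ is $\mF_{l+1}$-measurable and $E(e^{X_l}\mid\mF_l)\le1$. Then
\[
P\Big(\max_{n\le N}\av X_n>\gamma s\Big)\le(1+\gamma N)e^{-s}.
\]
\end{lemma}

\begin{proof}
The sequence $S_n=\av X_n/\gamma$ satisfies $S_0=0$ and $S_{n+1}=(1-\gamma)S_n+X_n$. By convexity, $E(e^{S_{n+1}}\mid\mF_n)\le e^{(1-\gamma)S_n}\le e^{S_n}+\gamma$. Apply the maximal inequality to the nonnegative supermartingale $e^{S_n}+\gamma(N-n)$, $n\le N$.
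\end{proof}

We now prove the theorem.

\begin{proof}
\emph{Choice of parameters.} Choose $\alpha\le1/20$ such that
\begin{equation}\label{alpha}
(1-\alpha)^3(1-\delta-5\alpha)^2\ge1-2\delta .
\end{equation}
Let $b_0=\lceil1/\alpha\rceil$. Take $b=d$ if $d\le b_0^2$, and $b=b_0$ otherwise. In both cases $k(b-1)\ge(1-\alpha)^2(d-1)$, and so
\begin{equation}\label{Rprime}
(1-3\alpha)R\le R'\le R .
\end{equation}
Let $U$ be the energy (\ref{U}) with $\chi=\tanh$ and $L=1$.

Below, $C$ denotes constants that depend only on $(a,\lambda,\beta_1,\beta_2,\sigma,\delta)$, while $C_G$ may also depend on $G$. We choose $G$ large and then $\epsilon_0$ small, both independently of $d$ and $\mu$. Put
\[
\gamma=\epsilon\mu',\qquad\zeta_l=\sqrt{2\epsilon}\,\eta_l-\epsilon\xi_l,\qquad
s_l=\theta_{l+1}-\theta_l=-\epsilon(g_l+aA_l)+\zeta_l .
\]
Note that $\gamma\Lambda\le\epsilon a^2d$. For small $\epsilon_0$ we have $\gamma\le\alpha$ and, by (A.2),
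\begin{equation}\label{subg}
E(e^{y\cdot\zeta_l}\mid\mF_l)\le e^{(1+\alpha)\epsilon|y|^2}.
\end{equation}

\emph{Step 1: a good event.} Let $\Xi_l=\Phi(\theta_{l+1})-E\{\Phi(\theta_{l+1})\mid\mF_l,\xi_l\}$. Lemma \ref{lem:max} applies to each of the five sequences
\[
\frac{|\eta_l|^2}4-d,\qquad\frac{|\xi_l|^2}{4\sigma^2}-d,\qquad G^2\Xi_l-9\epsilon k,\qquad
\frac1{16}\Big(y_l\cdot\zeta_l-\frac\epsilon8|y_l|^2\Big),
\]
where $y_l$ is either $g_l$ or $\mu\theta_l$. For the first, $Ee^{|\eta_l|^2/4}=2^{d/2}$. For the second, integrate (A.2) over $y\sim N(0,I_d/(2\sigma^2))$. For the third, use Lemma \ref{lem:ravine}(d) and the bound $Ee^{f(\eta)-Ef(\eta)}\le e^{\ell^2/2}$, valid for an $\ell$-Lipschitz function $f$ of a standard Gaussian vector \citep[Theorem 5.5]{BLM2013}. For the last two, use (\ref{subg}).

Take $s=\Lambda$ in the lemma. Outside an event of probability at most $5(1+\gamma N)e^{-\Lambda}$, we have for all $n\le N$
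\begin{equation}\label{good}
\av{|\eta|^2+|\xi|^2}_n\le Cd,\qquad\av\Xi_n\le\frac{C\epsilon d}{G^2},\qquad
\av{y\cdot\zeta}_n\le\frac\epsilon8\av{|y|^2}_n+C\epsilon d .
\end{equation}
Steps 2--4 are deterministic consequences of (\ref{good}) and hold for all $n\le N$.

\emph{Step 2: a priori bounds.} Since the coordinates of $A_l$ are bounded,
\begin{equation}\label{step}
\av{|s|^2}_n\le3\epsilon^2\av{|g|^2}_n+C\epsilon d .
\end{equation}
Let $F$ be either $U$ or $\mu|\theta|^2/2$, with smoothness constant $M_F=M$ or $M_F=1$, and let $y_l=\nabla F(\theta_l)$. In both cases $F\ge0$ and
$y_l\cdot g_l\ge|y_l|^2\ge2\mu F(\theta_l)$.
Hence $\gamma F(\theta_l)\le\frac58\epsilon|y_l|^2$. Also $|a\,y_l\cdot A_l|\le\frac18|y_l|^2+Cd$. Smoothness now gives
\[
F(\theta_{l+1})-(1-\gamma)F(\theta_l)\le-\frac\epsilon4|y_l|^2+y_l\cdot\zeta_l+C\epsilon d+\frac{M_F}2|s_l|^2 .
\]
All $w_j$ vanish at $\theta_0$, so $\gamma F(\theta_0)\le\gamma(1+\alpha)\Lambda\le C\epsilon d$. Averaging and using (\ref{tele}) and (\ref{good}), we obtain
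\[
\av{|y|^2}_n\le Cd+4M_F\av{|s|^2}_n/\epsilon .
\]
Assume that $\epsilon_0\le1/(24M)$. Combine this bound for $F=U$ with (\ref{step}), and then apply it to $F=\mu|\theta|^2/2$. This gives
\begin{equation}\label{apriori}
\av{|g|^2}_n\le CMd,\qquad\av{|s|^2}_n\le C\epsilon d,\qquad\av{\mu^2|\theta|^2}_n\le Cd .
\end{equation}

We next average (\ref{Qbound}). For $l\ge0$ we have $|g_{l+1}-g_l|\le M|s_l|$, while $|g_0-g_{-1}|^2=|g_0|^2\le C_Gd$ by (\ref{grad}). Thus
\begin{equation}\label{Qavg}
\begin{split}
\av{|Q|^2}_n&\le C\sum_{j\ge1}\beta^{j/2}\big(\av{|\xi|^2}_{n-j}+M^2\av{|s|^2}_{n-j}+\gamma|g_0|^2\big)\\
&\le Cd+C_G\epsilon d\le Cd,
\end{split}
\end{equation}
provided that $\epsilon_0$ is small.

\emph{Step 3: time spent inside the walls.} For real $w,y$ and $\eta\sim N(0,1)$, Taylor's formula gives
\[
E\phi(w-\epsilon y+\sqrt{2\epsilon}\,\eta)\le\phi(w)-\epsilon y\phi'(w)+\epsilon\phi''(w)+C_G\epsilon^2(1+y^2).
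\]
Apply this in each block, with $y=u_j\cdot(g_l+\xi_l+aA_l)$. Lemma \ref{lem:ravine}(d), which also implies $\gamma\Phi(\theta)\le6\epsilon\sqrt k\,\mu|\theta|/G^2$, then yields
\begin{align*}
\Phi(\theta_{l+1})-(1-\gamma)\Phi(\theta_l)\le{}&\Xi_l+\epsilon\Big\{\frac{4k}G-\mN(\theta_l)\Big\}+\frac{3\epsilon\sqrt k}{G^2}\big(|\xi_l+aA_l|+2\mu|\theta_l|\big)\\
&+C_G\epsilon^2\big(d+|g_l|^2+|\xi_l|^2\big).
\end{align*}
By (\ref{tele}), the average of the left side is nonnegative, because $\Phi(\theta_0)=0$. Hence (\ref{good}) and (\ref{apriori}) give, for small $\epsilon_0$,
\begin{equation}\label{walls}
\av\mN_n\le Cd/G+C_G\epsilon d\le Cd/G .
\end{equation}

\emph{Step 4: the drift along the ravine.} Write $x_l=e\cdot\theta_l$. Then
\begin{equation}\label{rec}
x_{l+1}=(1-\gamma)x_l+\epsilon(R'+\mE_l)+e\cdot\zeta_l,\qquad
\mE_l=\mu'x_l-e\cdot g_l-a\,e\cdot(A_l+\bone).
\end{equation}
Suppose that $x_l>\delta R/\mu$. Since $k\le d-1$, we then have $z>\delta a$. So $\chi(z)u_{j,i}\ge2c$ for every coordinate $i$ of every block $j$, where $c=\tanh(\delta a)\sin\alpha/(2b_0)$.

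Call such a coordinate regular if $|w_j|\le h$ and $2\mu|\theta_{l,i}|+2\le cG$. For a regular coordinate, Lemma \ref{lem:ravine}(c) gives $g_{l,i}\le-cG$. Since $|\psi(p)+1|\le\sqrt\lambda/|p|$ for $p<0$, inequality (\ref{track}) gives
\[
|A_{l,i}+1|\le C(1+Q_{l,i})/G .
\]
The number of other coordinates in the blocks is at most $b_0^2\,\mN(\theta_l)+C(d+\mu^2|\theta_l|^2)/G^2$, and for these $|A_{l,i}+1|\le C$. The unit vector $e$ is supported on the blocks. Together with Lemma \ref{lem:ravine}(b), this shows that
\[
\mE_l^2\le C\mN(\theta_l)+C\big(d+\mu^2|\theta_l|^2+|Q_l|^2\big)/G^2 .
\]
Consequently, if $x_l>\delta R/\mu$ for all $l<n$, then (\ref{apriori})--(\ref{walls}) give $\av{|\mE|}_n\le C\sqrt{d/G}$. We now fix $G$ so that this is at most $\alpha R$. As $d\le2(d-1)$, the choice does not depend on $d$.

Let $Y_0=0$ and $Y_{l+1}=(1-\gamma)Y_l+e\cdot\zeta_l$. Solving (\ref{rec}), and using $x_0\ge R'/\mu'$ and (\ref{Rprime}), we get
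\[
x_n\ge\frac{R'-\alpha R}{\mu'}+Y_n\ge(1-5\alpha)\frac R\mu+Y_n .
\]
Thus, on the good event, if $n\le N$ is the first index with $x_n\le\delta R/\mu$, then
\begin{equation}\label{exit}
Y_n\le-(1-\delta-5\alpha)R/\mu .
\end{equation}

\emph{Step 5: the probability of exit.} Fix $n_0$. For $n\le n_0$,
\[
(1-\gamma)^{n_0-n}Y_n=\sum_{l<n}(1-\gamma)^{n_0-1-l}\,e\cdot\zeta_l
\]
is a martingale, and the squares of its coefficients sum to at most $1/\{\gamma(2-\gamma)\}$. By (\ref{subg}) and the maximal inequality for the associated exponential supermartingale,
\[
P\Big(\min_{n\le n_0}(1-\gamma)^{n_0-n}Y_n\le-y\Big)\le e^{-(2-\gamma)\mu y^2/4}\le e^{-(1-\alpha)\mu y^2/2}\qquad(y>0).
\]
Let $n_0$ run through the first $\lceil N/J\rceil$ positive multiples of $J=\lceil\alpha/\gamma\rceil$. For each $1\le n\le N$, one of these satisfies $n_0\ge n$ and $(1-\gamma)^{n_0-n}\ge1-\alpha$. Hence the probability that (\ref{exit}) holds for some $n\le N$ is at most
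\[
(1+\gamma N/\alpha)\exp\{-(1-\alpha)^3(1-\delta-5\alpha)^2\Lambda\}.
\]
Adding the probability from Step 1, and using (\ref{alpha}) and $\gamma\le2\epsilon\mu$, proves (\ref{trap}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:3}}

\begin{proof}
Take $\mu=1$ and $b=d$. Fix $\alpha$ and a profile $\chi$ with finitely many zeros, and let $\nu_G=\pi_a$ for the energy (\ref{U}). If $f'$ is smooth with compact support, stationarity and Lemma \ref{lem:avg} give
\[
\int(f''+D_\chi f')(x)\,d\nu_G=-\int\mE(\theta)f'(x)\,d\nu_G\to0\qquad(G\to\infty).
\]
By the same lemma, the laws of $x$ are tight, and every limit point has a bounded density $p$. As $D_\chi$ has only finitely many discontinuities, we may pass to the limit and obtain $p'=D_\chi p$ in the sense of distributions. Therefore the law of $x$ converges to the law with density
\begin{equation}\label{density}
p(x)\propto\exp\Big\{-\frac{\mu'x^2}2+R'\int_0^x\sgn\chi(s)\,ds\Big\}.
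\end{equation}
The energy (\ref{U}) does not depend on $a$. The same argument with $a=0$ shows that the law of $x$ under $\pi_*$ converges to $N(0,1/\mu')$.

It remains to choose the profile. For $n\ge4$, take $\alpha=1/n$ and divide $[-n,n]$ into intervals of length $1/n$. Since $W$ is $R$-Lipschitz, there is a function $S_n:\R\to\{-1,1\}$ with finitely many sign changes such that $R\int_IS_n=-\int_IW'$ on each of these intervals $I$. Then $R\int_0^xS_n\to W(0)-W(x)$ for every $x$. If $c_1,c_2,\dots$ are the points at which $S_n$ changes sign, put
\[
\chi_n(x)=\pm\tanh^2(x)\prod_i\tanh(x-c_i),
\]
with the sign chosen so that $\sgn\chi_n=S_n$ almost everywhere. This is an admissible profile.

As $n\to\infty$, we have $\mu'\to1$ and $R'\to R$. The right side of (\ref{density}) converges pointwise to $\exp\{-x^2/2-W(x)+W(0)\}$ and is dominated by $\exp(-x^2/2+R|x|)$. So the normalized densities converge in $L^1$. Taking $G$ large enough for each $n$ gives (i) and (ii).
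\end{proof}

\end{document}
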